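\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\bigO}{\mathcal O}
\newcommand{\tO}{\tilde{\mathcal O}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\sq}{sq}
\DeclareMathOperator{\dist}{dist}

\title{STRATA: Training Convex ReLU Networks in\\
$\tO(ndP/\epsilon^{\gamma})$ Operations with $\gamma<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present STRATA, an algorithm for the convex reformulation of two-layer ReLU networks with $n$ samples, $d$ features and $P$ activation patterns.
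Feng, Frangella and Pilanci showed that their CRONOS algorithm reaches suboptimality and infeasibility $\epsilon$ in $\tO(ndP^2/\epsilon)$ operations, provided the eigenvalues of its system matrix decay like $j^{-2\beta}$ with $\beta>1/2$.
Under the same hypothesis, STRATA needs $\tO(ndP/\epsilon^{\gamma})$ operations, where $1/\gamma=\max\{\min\{1+2\beta,3\},2\beta\}$.
The exponent $\gamma$ is below $1/2$ for every $\beta>1/2$, is at most $1/3$ for $\beta\ge1$, and tends to zero as $\beta$ grows.
The bound counts all arithmetic, holds for all relative sizes of $n$, $d$, $P$ and $1/\epsilon$, and does not depend on Lagrange multipliers.
With no spectral hypothesis we obtain $\tO(ndP\sqrt{P\min\{n,d\}})$ operations, with polylogarithmic dependence on $1/\epsilon$.
\end{abstract}

\section{Introduction}
Training a two-layer ReLU network with weight decay is a non-convex problem, but it has an exact convex reformulation \cite{PE}.
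In practice one samples $P$ activation patterns and solves a group lasso with $2dP$ variables and $2nP$ linear inequalities.
The inequalities are the main obstacle.
Without them, accelerated gradient methods need $\bigO(\epsilon^{-1/2})$ iterations \cite{MSP}.
With them, the standard guarantee is $\bigO(1/\epsilon)$.

Feng, Frangella and Pilanci \cite{FFP} observed that this program inherits the spectral decay of the data.
Their algorithm CRONOS uses the decay to precondition the linear systems inside ADMM, and their main theorem bounds its total cost by $\tO(ndP^2/\epsilon)$.
Decay makes each iteration cheap, but it does not improve the bound on the number of iterations.

We show that the same hypothesis gives a polynomially better dependence on $\epsilon$.
Our algorithm, STRATA, splits the data matrix into spectral bands.
The leading bands are large in norm but cheap to apply, while the trailing bands are expensive but small, so each band can be visited at its own rate.
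At high accuracy, or under fast decay, STRATA uses an interior point method adapted to the block structure of the network.
Our contributions are the following.
\begin{itemize}
\item We reduce the total complexity to $\tO(ndP/\epsilon^\gamma)$ with $\gamma<1/2$, under the hypothesis of \cite{FFP} and for the same notion of approximate solution (Theorem~\ref{thm:main}).
\item We give a high-accuracy solver that needs no spectral hypothesis. It rests on an inverse maintenance scheme for block-angular matrices, whose amortized cost per round is that of a few products with the matrix (Lemma~\ref{lem:block}).
\item We make the dependence on the instance explicit. It involves neither Lagrange multipliers nor error-bound constants.
\end{itemize}

\section{Related Work}
STRATA draws on work in convex neural networks, sliding methods, randomized low-rank approximation and interior point methods.
Table~\ref{tab:compare} compares complexity bounds, and Appendix~\ref{app:related} identifies the source of each ingredient.

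\section{Background}
We first recall the convex program and then fix the accuracy criterion and the cost model.

\subsection{Convex ReLU networks as constrained group lasso problems}
Let $X\in\R^{n\times d}$ be a nonzero data matrix, $y\in\R^n$ the targets, and $D_1,\dots,D_P$ diagonal $0/1$ activation patterns.
Put $N=2P$ and $D_{P+i}=D_i$. For $E\in\R^{n\times d}$ define
\[
F[E]=[D_1E,\dots,D_PE,-D_1E,\dots,-D_PE],\qquad
G[E]=\operatorname{blkdiag}\big((2D_i-I)E\big)_{i=1}^N,
\]
and write $F=F[X]$, $G=G[X]$.
With regularization strength $\alpha\ge0$, the program of \cite{PE,MSP,FFP} for the squared loss is
\begin{equation}\label{eq:prog}
p^\star=\min_{u\in(\R^d)^N}\{f(u):Gu\ge0\},\qquad
f(u)=\tfrac12\|Fu-y\|^2+\alpha\|u\|_{2,1},
\end{equation}
where $\|u\|_{2,1}=\sum_i\|u_i\|$. Unmarked norms are Euclidean or spectral.
The maps $F[\cdot]$ and $G[\cdot]$ are linear. Since $\|D_i\|\le1$ and $(2D_i-I)^2=I$,
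\begin{equation}\label{eq:basic}
\|F[E]u\|\le\|E\|\,\|u\|_{2,1}\le\sqrt N\,\|E\|\,\|u\|,\qquad
G[E]^TG[E]=I_N\otimes E^TE.
\end{equation}

\subsection{Approximate solutions and cost model}
Write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$. We call $u$ an \emph{$\epsilon$-solution} if
\[
f(u)\le p^\star+\epsilon\qquad\text{and}\qquad\|(Gu)_-\|\le\epsilon.
\]
CRONOS works with the split constraints $u=v$, $Gu=s$, $s\ge0$.
Taking $v=u$ and $s=(Gu)_+$ turns an $\epsilon$-solution into a point whose suboptimality and feasibility gaps, in the sense of \cite{FFP}, are both at most $\epsilon$.

We are given $L\ge\|X\|$ and $R>0$ such that some minimizer has $\|u^\star\|_{2,1}\le R$.
If $\alpha>0$, any $R\ge\|y\|^2/(2\alpha)$ is valid, because $f(u^\star)\le f(0)$. Set
\begin{equation}\label{eq:kappa}
\kappa=2+\frac{40LR(1+LR+\|y\|)}{\epsilon},\qquad
\delta=\frac1\kappa,\qquad Y=1+\frac{\|y\|}{LR}.
\end{equation}
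The notation $\tO$ hides powers of $\log(2ndP\kappa Y/\zeta)$, where $\zeta$ is the failure probability.

We count exact real operations, including square roots and Gaussian samples.
Fix $\omega\in(2,12/5]$ such that $m\times m$ matrices can be multiplied in $\bigO(m^\omega)$ operations \cite{CW}.
An $a\times b$ by $b\times c$ product then costs $\bigO(abc\min\{a,b,c\}^{\omega-3})$.
Inverses and Cholesky factors of order $m$ cost $\bigO(m^\omega)$, and an orthonormal basis for the range of an $a\times b$ matrix costs $\bigO(ab\min\{a,b\}^{\omega-2})$ \cite{BH,IMH}.

\section{STRATA: Convex Neural Networks via Spectral Bands}
STRATA consists of a short outer loop and two solvers for its subproblem.

\subsection{Continuation for multiplier-free guarantees}
Replace $(X,y,\alpha,u)$ by $(X/L,\ y/(LR),\ \alpha/(L^2R),\ u/R)$.
This divides $f$ by $L^2R^2$ and $Gu$ by $LR$.
We keep the values of $\kappa,\delta,Y$ from \eqref{eq:kappa}.
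In the \emph{rescaled problem}, $\|X\|\le1$, $\|u^\star\|_{2,1}\le1$ and $Y=1+\|y\|$, and it suffices to find $u$ with
\begin{equation}\label{eq:goal}
f(u)\le p^\star+40\delta Y,\qquad\|(Gu)_-\|\le16\delta.
\end{equation}
By \eqref{eq:basic}, every $u$ satisfies
\begin{equation}\label{eq:zero}
f(u)\ge f(0)-(\|X\|\,\|y\|-\alpha)\|u\|_{2,1}.
\end{equation}
Hence $f(0)\le p^\star+Y$. We may also assume $\alpha\le Y$, since otherwise $0$ is optimal.

Let $\phi(u)=\frac12\kappa^2\|(Gu)_-\|^2$. We call $u$ \emph{$\theta$-good} if
\[
f(u)+\theta\phi(u)\le p^\star+40\theta.
\]
Algorithm~\ref{alg:main} lowers $\theta$ until the constraint violation becomes too large, and then interpolates.

\begin{algorithm}[h]
\caption{STRATA, on the rescaled problem}\label{alg:main}
\begin{algorithmic}
\State $u^0\gets0$
\For{$j=1,\dots,\lceil\log_2\kappa\rceil$}
\State $\theta_j\gets Y\max\{2^{-j},\delta\}$
\State Compute a $\theta_j$-good point $u^j$ \Comment{Proposition~\ref{prop:first} or~\ref{prop:ipm}, chosen as in Appendix~\ref{app:main}}
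\If{$\phi(u^j)>40$}
\State \Return $tu^j+(1-t)u^{j-1}$, where $t=80/(\phi(u^j)+40)$
\EndIf
\EndFor
\State \Return the last $u^j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Continuation]\label{lem:cont}
The output of Algorithm~\ref{alg:main} satisfies \eqref{eq:goal}.
\end{lemma}

\subsection{Spectral bands for cheap first-order steps}
The first solver writes $X=X_0+\dots+X_J$.
The band $X_\ell$ has norm $\bigO(\sigma_{2^\ell}(X))$, where $\sigma_j$ is the $j$th singular value, and for $\ell<J$ it has rank $\bigO(2^\ell)$.
Dualizing the loss and the penalty gives an inclusion $0\in\partial g(z)+\sum_\ell B_\ell z$.
Here $g$ is strongly convex with a cheap proximal map, and $B_\ell$ is a skew-symmetric matrix built from $X_\ell$.
Algorithm~\ref{alg:pass} applies $B_\ell$ a number of times roughly proportional to its norm.

\begin{algorithm}[h]
\caption{One multirate pass}\label{alg:pass}
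\begin{algorithmic}
\Require starting point $z_0$, positive bounds $\Lambda_\ell\ge\|B_\ell\|$ for $0\le\ell\le J$
\State $T_\ell\gets$ least element of $\{1,2,4,\dots\}$ that is at least $2(J+1)\Lambda_\ell$;\quad $T\gets\max_\ell T_\ell$
\State For each $\ell$, set $w_\ell\gets z_0$ and cut $\{1,\dots,T\}$ into $T_\ell$ consecutive epochs of equal length
\For{$t=1,\dots,T$}
\State $z_t\gets\argmin_z\ g(z)+\sum_\ell\big(\langle B_\ell w_\ell,z\rangle+\frac{\Lambda_\ell}2\|z-w_\ell\|^2\big)$ \Comment{Each $B_\ell w_\ell$ is stored}
\For{each $\ell$ whose epoch ends at $t$}
\State $w_\ell\gets\bar z-\Lambda_\ell^{-1}B_\ell(\bar z-w_\ell)$, where $\bar z$ is the mean iterate of that epoch
\EndFor
\EndFor
\State \Return $\hat z=\frac1T\sum_{t=1}^Tz_t$
\end{algorithmic}
\end{algorithm}

\subsection{Low-rank preconditioner updates for high accuracy}
The second solver restricts each $u_i$ to a leading $r$-dimensional subspace and approximates the subproblem by an $\ell_1$ regression in $\tO(Nr)$ variables.
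The definition of a $\theta$-good point allows a constant-factor error in $\phi$, so the $nN$ constraints require no auxiliary variables.
We solve the regression with the path-following method of Lee and Sidford \cite{LS14,LS15}.
Its Newton matrices are block diagonal plus low rank, and they change slowly.
We track them with randomized low-rank corrections, refreshed on $\bigO(\log\log n)$ time scales.

\section{Theoretical Analysis of STRATA}
We state the spectral hypothesis, bound the cost of the two solvers, and combine the bounds. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Decay of the ADMM matrix implies decay of $X$}
The hypothesis of \cite{FFP} is that $\lambda_j(H)\le L^2j^{-2\beta}$ for some $\beta>1/2$, where $H=\rho^{-1}F^TF+G^TG$ and $\rho>0$ is the ADMM parameter.
By \eqref{eq:basic}, $\sigma_j(X)^2=\lambda_{Nj}(G^TG)\le\lambda_{Nj}(H)$.
Their hypothesis therefore implies ours.

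\begin{assumption}[Polynomial decay]\label{ass}
For some $\beta\ge1/2$ and all $j\ge1$, we have $\sigma_j(X)\le L(Nj)^{-\beta}$.
\end{assumption}

\subsection{Fast solution of the subproblem}
Both propositions concern the rescaled problem, in which Assumption~\ref{ass} reads $\sigma_j(X)\le(Nj)^{-\beta}$.
They hold for each $\theta\in[\delta Y,Y]$, with probability at least $1-\zeta$.

\begin{proposition}[Multirate solver]\label{prop:first}
Let Assumption~\ref{ass} hold with $\beta\le1$, and let $r\le\min\{n,d\}$ be a power of two.
A $\theta$-good point can be computed in
\[
\tO\Big(nd\,r^{\omega-2}+ndN\big[1+(\kappa+\sqrt{N\kappa})(Nr)^{-\beta}\big]\Big)
\]
operations.
\end{proposition}

\begin{proposition}[Interior point solver]\label{prop:ipm}
Let $1\le q\le\min\{n,d\}$ satisfy $\sigma_{q+1}(X)\le\delta$.
A $\theta$-good point can be computed in $\tO\big(nd\,q^{\omega-2}+dqN+n(qN)^{3/2}\big)$ operations.
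This is $\tO(ndN\sqrt{Nq})$.
\end{proposition}

\subsection{Complexity of STRATA}
\begin{theorem}[Computational complexity of STRATA]\label{thm:main}
Fix $\epsilon>0$ and $\zeta\in(0,1)$, and let $\kappa$ be as in \eqref{eq:kappa}.
With probability at least $1-\zeta$, STRATA returns an $\epsilon$-solution of \eqref{eq:prog} at the following cost.
\begin{enumerate}
\item Under Assumption~\ref{ass}, the cost is $\tO(ndP\kappa^{\gamma})$, where
\[
\gamma=\begin{cases}
1/(1+2\beta),&1/2\le\beta\le1,\\
1/3,&1\le\beta\le3/2,\\
1/(2\beta),&\beta\ge3/2.
\end{cases}
\]
For fixed $L$, $R$ and $\|y\|$, and $\epsilon\le1$, this is $\tO(ndP/\epsilon^\gamma)$.
\item For any $X$ and any given $1\le q\le\min\{n,d\}$ with $\sigma_{q+1}(X)\le L/\kappa$, the cost is
\[
\tO\big(nd\,q^{\omega-2}+dqP+n(qP)^{3/2}\big).
\]
In particular, $\tO\big(ndP\sqrt{P\min\{n,d\}}\big)$ operations always suffice.
\end{enumerate}
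\end{theorem}

\begin{table}[h]
\centering\small
\caption{Operation counts for \eqref{eq:prog}, omitting logarithms and norms of the data and of optimal solutions. Rows two to four are our specializations of general-purpose results. Rows three and four use a polyhedral approximation of \eqref{eq:prog}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method&Operations&Decay used\\
\midrule
CRONOS \cite{FFP}&$ndP^2/\epsilon$&$\beta>1/2$\\
Variance reduction \cite{CJST,AM}&$ndP+P\sqrt{nd(n+d)}/\epsilon$&$\beta>1/2$\\
Tall dense linear programming \cite{BLL}&$ndP^2+(dP)^{5/2}$&none\\
General linear programming \cite{CLS,LP26}&$((n+d)P)^{\omega+o(1)}$&none\\
\midrule
Theorem~\ref{thm:main}, part 1&$ndP/\epsilon^{\gamma}$, $\gamma<1/2$&$\beta>1/2$\\
Theorem~\ref{thm:main}, part 2&$ndP\sqrt{P\min\{n,d\}}$&none\\
\bottomrule
\end{tabular}
\end{table}

One factor of $P$ in the CRONOS bound can be removed just by noting that a product with $H$ costs $\bigO(ndP)$.
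The substance of part 1 is that the exponent of $1/\epsilon$ drops while the cost stays linear in $ndP$.
For the work of $K$ products with $H$, the guaranteed error improves from $\tO(1/K)$ to $\tO(K^{-1/\gamma})$.
When $\beta>1/2$, this beats even the $\bigO(K^{-2})$ rate that \cite{MSP} obtains without the cone constraints.

The general-purpose bounds in Table~\ref{tab:compare} can be smaller than ours for special shapes, such as bounded $P$ and $n\gg d$.
None of them is both linear in $ndP$ and $o(1/\epsilon)$.
For a concrete comparison, take $n=d$, bounded $P$, $\beta=1$ and $\epsilon=1/n$.
The first four rows give $n^3$, $n^{5/2}$, $n^{5/2}$ and $n^{\omega+o(1)}$.
Proposition~\ref{prop:first} with $r\approx n^{1/(\omega-1)}$ gives $\tO(n^{2+(\omega-2)/(\omega-1)})$, which is polynomially smaller than all four.

As in \cite{FFP}, the constant $L$ refers to the spectrum of the lifted problem.
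If we know only that $\sigma_j(X)\le L_0j^{-\beta}$, we may take $L=L_0N^\beta$.
This multiplies the cost by at most $N^{2\beta\gamma}\le N$, so $\tO(ndP^2/\epsilon^\gamma)$ operations still suffice.
If the singular values of $X$ decay geometrically, part 2 applies with $q=\bigO(\log\kappa)$ and gives $\tO(nd+dP+nP^{3/2})$.

\section{Conclusion}
Spectral decay reduces the accuracy dependence of convex ReLU training from $1/\epsilon$ to $\epsilon^{-\gamma}$ with $\gamma<1/2$, at a cost linear in $n$, $d$ and $P$.
The result is theoretical.
STRATA takes $L$, $R$ and $\beta$ as inputs, uses fast matrix multiplication in exact arithmetic, and has large logarithmic factors. We report no experiments.
Like the theorem of \cite{FFP}, ours concerns the sampled program \eqref{eq:prog}.
We do not claim that $\gamma$ is optimal, and we do not know whether the exponent $1/(1+2\beta)$ can be attained for $\beta>1$ at a cost linear in $ndP$.

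\appendix
\section{Related Work}\label{app:related}
\textbf{Convex neural networks.}
The reformulation is due to Pilanci and Ergen \cite{PE}.
Mishkin et al.\ \cite{MSP} treat the cone constraints with an augmented Lagrangian method.
Bai et al.\ \cite{BGS} introduced the ADMM splitting. Their linear convergence theorem assumes exact subproblem solves and does not quantify the rate.
The closest work is CRONOS \cite{FFP}, which combines NysADMM \cite{ZFU} with the inexact ADMM analysis of \cite{GeNI}. The constants in that analysis involve both a primal and a dual solution.
Recent papers \cite{FP,FTP} apply convex networks to preference learning and to speech.

\textbf{Sliding and spectral methods.}
Algorithm~\ref{alg:pass} is a multirate form of Tseng's splitting \cite{Ts}.
Evaluating the summands of an operator at different rates is a known idea \cite{LO,KB,ZJ}, and we do not claim it. We prove the version we need and apply it to spectral bands.
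Related savings come from non-uniform coordinate sampling \cite{AQRY} and, for linear systems, from multilevel low-rank preconditioning \cite{DS}.
Karmarkar et al.\ \cite{KOS} solve matrix games with $\tO(\epsilon^{-2/3})$ matrix-vector products. That bound counts oracle calls, whereas ours counts all operations.

\textbf{Interior point methods.}
We use the path-following method of \cite{LS14,LS15} and the polyhedral approximation of Ben-Tal and Nemirovski \cite{BN}.
Batched inverse maintenance goes back to Vaidya \cite{Va}, and Jiang et al.\ \cite{JKLPS} correct only the outlying eigenvalues of a slowly changing matrix.
Our corrections resemble Nystr\"om preconditioners \cite{FTU}.
Lemma~\ref{lem:block} shows that for block-angular matrices they avoid the cost, quadratic in the number of variables, that \cite{LS15} pays in each round.
The interpolation step in Algorithm~\ref{alg:main} is a standard device in Lagrangian relaxation.

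\section{Additional algorithms}
This section records the three known tools that we use.

\subsection{Randomized subspace iteration}
\begin{lemma}[\cite{HMT}]\label{lem:range}
Let $E\in\R^{a\times b}$ and $q\ge1$.
Let $\Omega\in\R^{a\times4q}$ be standard Gaussian, and let $V$ be an orthonormal basis for the range of $(E^TE)^sE^T\Omega$.
For a suitable $s=\bigO(\log(2ab/\zeta))$, with probability at least $1-\zeta$,
\[
\|E(I-VV^T)\|\le2\sigma_{q+1}(E).
\]
\end{lemma}
If $4q\ge\min\{a,b\}$, then $V$ spans the row space of $E$ almost surely.
Otherwise the lemma follows from Theorems 9.2 and 10.6 of \cite{HMT}, with target rank and oversampling both $2q$, and Markov's inequality.
The matrix $V$ has at most $\min\{4q,a,b\}$ columns.
For $E=X$ and $q\le\min\{n,d\}$, computing $V$ and $XV$ costs $\tO(nd\,q^{\omega-2})$.

\subsection{Path following for $\ell_1$ regression}
Let $A\in\R^{m\times k}$ have full column rank and no zero rows.
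Call a sequence of positive diagonal matrices $W_t$ \emph{stable} if, for each $t$, the numbers $\varrho_j=\log((W_t)_{jj}/(W_{t-1})_{jj})$ satisfy
\begin{equation}\label{eq:stable}
\max_j|\varrho_j|\le0.1,\qquad\sum_j\mathrm{lev}_j\,\varrho_j^2\le0.01,
\end{equation}
where $\mathrm{lev}_j$ is the leverage score of row $j$ of $W_t^{1/2}A$.
These are the first two conditions of $\sigma$-stability in \cite[Definition 4]{LS15}.

\begin{theorem}[{Lee and Sidford \cite{LS14}, \cite[Section 7]{LS15}}]\label{thm:LS}
Given $b\in\R^m$ and $\xi\in(0,1/2)$, a randomized algorithm finds, with constant probability, a point $x$ with
$\|Ax-b\|_1\le\min_{x'}\|Ax'-b\|_1+\xi\|b\|_1$.
Up to factors polylogarithmic in $m/\xi$, the following hold.
\begin{enumerate}
\item[(a)] The algorithm runs for $\sqrt k$ rounds. Round $t$ uses $\operatorname{nnz}(A)$ operations and one solve in $M_t=A^TW_tA$, to relative accuracy $\operatorname{poly}(\xi/m)$ in the $M_t$-norm. The sequence $W_t$ is stable.
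\item[(b)] With the linear system solver of \cite{LS15}, its total cost is $(\operatorname{nnz}(A)+k^2)\sqrt k$.
\end{enumerate}
\end{theorem}
Keeping the best of $\bigO(\log(2/\zeta))$ runs raises the success probability to $1-\zeta$.

\subsection{Polyhedral approximation of the Euclidean norm}
A \emph{hinge} is the positive part of an affine function.
We need the construction of \cite{BN} as a penalty, so we include a proof.

\begin{lemma}\label{lem:fold}
Let $m\ge1$ and $\eta\in(0,1)$.
There is an explicit sum of hinges $\psi(z,t,w)$, with $z\in\R^m$, $t\in\R$ and coefficients in $[-1,1]$, such that:
\begin{enumerate}
\item[(a)] $\|z\|\le t+\psi(z,t,w)$ for all $z,t,w$;
\item[(b)] if $t\ge(1+\eta)\|z\|$, then $\psi(z,t,w)=0$ for some $w$ with $\|w\|_\infty\le\|z\|$.
\end{enumerate}
The number of hinges and the dimension of $w$ are $\bigO(m\log^2(2m/\eta))$.
\end{lemma}
\begin{proof}
We first construct orthogonal matrices $O_1=I,O_2,\dots,O_S$, independent of $z$, such that the recursion $w^0=z$, $w^j=|O_jw^{j-1}|$ gives $\mathbf 1^Tw^S\le(1+\eta)\|z\|$. Absolute values are entrywise, so the recursion preserves the norm.

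Take a planar vector with angle in $[0,a]$, where $a\le\pi/2$.
Rotating it by $-a/2$ and taking absolute values leaves an angle in $[0,a/2]$.
After $\bigO(\log(2m/\eta))$ such steps, its second coordinate is at most $\eta/m$ times its norm.
Pair up the coordinates of $w^1$, apply these steps to all pairs at once, and freeze the second coordinate of each pair.
Repeat on the unfrozen coordinates, for $\lceil\log_2m\rceil$ stages in all.
Then all coordinates but one are at most $\eta\|z\|/m$, as required.

Now let $w=(w^1,\dots,w^S)$ be free, keep $w^0=z$, and define
\[
\pen(p,v)=\sum_i\big[(p_i-v_i)_++(-p_i-v_i)_+\big],\qquad
\psi=(\mathbf 1^Tw^S-t)_++\sum_{j=1}^S\pen(O_jw^{j-1},w^j).
\]
The recursion proves (b).
For (a), note that $|p|\le v+e$ with $e=(|p|-v)_+$ and $\|e\|_1\le\pen(p,v)$.
Hence $\|p\|\le\|v\|+\pen(p,v)$ and $\|p\|\le\mathbf 1^Tv+\pen(p,v)$.
Apply the first inequality for $j<S$ and the second for $j=S$.
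\end{proof}

\section{Proofs of main results}\label{app:proofs}
Each call to a randomized subroutine uses fresh randomness.
There are polynomially many calls, so a union bound costs only logarithmic factors. We condition on all of them succeeding.

\subsection{Proof of Lemma~\ref{lem:cont}}
\begin{proof}
Put $\theta_0=Y$. The point $u^0=0$ is $\theta_0$-good and has $\phi(u^0)=0$.
If the loop finishes, the output is $\delta Y$-good and has $\phi\le40$, which gives \eqref{eq:goal}.

Otherwise it stops at some $j$ with $a=\phi(u^j)>40\ge\phi(u^{j-1})$, so that $t=80/(a+40)\in(0,1)$.
Since $\theta_{j-1}\le2\theta_j$, convexity shows that the output $u$ satisfies
\[
f(u)-p^\star\le t\theta_j(40-a)+80(1-t)\theta_j=0,\qquad
\phi(u)\le ta+40\le120.
\]
Thus $\|(Gu)_-\|\le\sqrt{240}\,\delta\le16\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:first}}
\begin{lemma}[One pass halves the error]\label{lem:pass}
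Let $g$ be closed, proper and $1$-strongly convex, let the $B_\ell$ be skew-symmetric, and suppose $-\sum_\ell B_\ell z^\star\in\partial g(z^\star)$.
Then Algorithm~\ref{alg:pass} returns $\hat z$ with $\|\hat z-z^\star\|\le\frac12\|z_0-z^\star\|$.
\end{lemma}
\begin{proof}
The optimality condition for $z_t$ and the strong monotonicity of $\partial g$ give
\[
\|z_t-z^\star\|^2\le\sum_\ell-\big\langle B_\ell(w_\ell-z^\star)+\Lambda_\ell(z_t-w_\ell),\,z_t-z^\star\big\rangle.
\]
Fix $\ell$ and one of its epochs. Let $w$ be the value of $w_\ell$ during the epoch, $w^+$ its next value, and $\bar z$ the mean iterate.
The $\ell$th summand is concave in $z_t$, so its mean over the epoch is at most its value at $\bar z$.
Since $\langle B_\ell(\bar z-z^\star),\bar z-z^\star\rangle=0$, that value is
\[
\Lambda_\ell\langle w-w^+,\bar z-z^\star\rangle
=\frac{\Lambda_\ell}2\Big(\|w-z^\star\|^2-\|w^+-z^\star\|^2+\|w^+-\bar z\|^2-\|w-\bar z\|^2\Big).
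\]
We have $\|w^+-\bar z\|\le\|w-\bar z\|$, because $\|B_\ell\|\le\Lambda_\ell$.
The first two terms telescope over the $T_\ell$ epochs. Therefore
\[
\|\hat z-z^\star\|^2\le\frac1T\sum_{t=1}^T\|z_t-z^\star\|^2
\le\sum_\ell\frac{\Lambda_\ell}{2T_\ell}\|z_0-z^\star\|^2\le\frac14\|z_0-z^\star\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:first}]
\emph{The bands.}
Write $r=2^J$. Let $X^{(0)}=0$ and $X^{(J+1)}=X$.
For $1\le\ell\le J$, let $X^{(\ell)}=(XV_\ell)V_\ell^T$, stored in factored form, where $V_\ell$ comes from Lemma~\ref{lem:range} with $q=2^\ell-1$.
This costs $\tO(nd\,r^{\omega-2})$.
The bands $X_\ell=X^{(\ell+1)}-X^{(\ell)}$, $0\le\ell\le J$, sum to $X$, and
\[
\|X_\ell\|\le4\sigma_{2^\ell}(X)\le4(N2^\ell)^{-\beta}.
\]
A product with $X_\ell$ or $X_\ell^T$ costs $\bigO((n+d)2^\ell)$ for $\ell<J$ and $\bigO(nd)$ for $\ell=J$.
Since $n+d\le2nd/r$, both costs are $\bigO(nd\,2^\ell/r)$.

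\emph{The saddle problem.}
Put $x=\sqrt\theta\,u$ and $\Phi(x)=f(u)+\theta\phi(u)+\frac12\|x\|^2$, with minimizer $x^\star$.
Evaluating at $u^\star$ gives $\Phi(x^\star)\le p^\star+\theta/2$.
It therefore suffices to minimize $\Phi$ to within $\theta$.
For $v=(a,b)\in\R^n\times\R^{nN}$ define
\[
\mathcal K[E]=\begin{bmatrix}\theta^{-1/2}F[E]\\-\kappa G[E]\end{bmatrix},\quad
g_1(x)=\tfrac12\|x\|^2+\tfrac{\alpha}{\sqrt\theta}\|x\|_{2,1},\quad
g_2(v)=\begin{cases}\frac12\|v\|^2+\langle a,y\rangle,&b\ge0,\\+\infty,&\text{otherwise.}\end{cases}
\]
Then $\Phi(x)=\max_v\{g_1(x)+\langle v,\mathcal K[X]x\rangle-g_2(v)\}$, with maximizer $v=(Fu-y,\kappa(Gx)_-)$.
Set $z=(x,v)$, $g(z)=g_1(x)+g_2(v)$ and $B_\ell z=(\mathcal K[X_\ell]^Tv,-\mathcal K[X_\ell]x)$.
The saddle point $z^\star$ satisfies the hypothesis of Lemma~\ref{lem:pass}.
By \eqref{eq:basic} and $1/\theta\le\kappa$, we have $\|\mathcal K[E]\|\le\Gamma\|E\|$ with $\Gamma=\kappa+\sqrt{N\kappa}$.
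So we may take $\Lambda_\ell=4\Gamma(N2^\ell)^{-\beta}$.

\emph{The number of passes.}
The formula for the maximizer gives $\|z^\star\|^2\le2\Phi(x^\star)\le2\Phi(0)\le Y^2$.
The function $\Phi$ is the sum of a function with $(1+\Gamma^2)$-Lipschitz gradient and a group norm term with Lipschitz constant $\alpha\sqrt{N/\theta}\le Y\Gamma$.
At $x^\star$, the gradient of the smooth part therefore has norm at most $Y\Gamma$. Hence
\[
\Phi(x)-\Phi(x^\star)\le2Y\Gamma\|x-x^\star\|+\tfrac12(1+\Gamma^2)\|x-x^\star\|^2.
\]
Starting from $z=0$, it follows that $\bigO(\log(NY\kappa))$ passes suffice.

\emph{The cost of a pass.}
Band $\ell$ has $T_\ell=\tO(1+\Lambda_\ell)$ epochs, and each uses $\bigO(N)$ products with $X_\ell$ and $X_\ell^T$.
Since $\beta\le1$ and $2^\ell\le r$, its total cost is
\[
\tO\Big(ndN\,\frac{2^\ell}r\big[1+\Gamma(N2^\ell)^{-\beta}\big]\Big)
\le\tO\big(ndN[1+\Gamma(Nr)^{-\beta}]\big).
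\]
There are $T=T_0$ proximal steps.
Each consists of vector additions, group soft-thresholding and clipping, and costs $\tO((n+d)N)=\tO(ndN/r)$.
Their total cost thus obeys the bound for $\ell=0$. Summing over the $J+1$ bands completes the proof.
\end{proof}

\subsection{Block-angular $\ell_1$ regression}
\begin{lemma}\label{lem:block}
Let the columns of $A$ be split into $N$ groups, each of size at most $r\le n$.
Suppose that each group has at most $n$ \emph{local} rows, which are supported on the group and have full column rank on it, and that there are at most $n$ further \emph{linking} rows.
Then the problem of Theorem~\ref{thm:LS} can be solved with probability $1-\zeta$ in $n(Nr)^{3/2}\operatorname{polylog}(nN/(\xi\zeta))$ operations.
\end{lemma}
\begin{proof}
Put $k=Nr$, so that $A$ has at most $k$ columns and $\operatorname{nnz}(A)\le2nk$. In this proof $\tO$ also hides powers of $\log(1/\xi)$.
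If $n\ge k$, apply Theorem~\ref{thm:LS}(b).
If $n<k$, we supply the solves in Theorem~\ref{thm:LS}(a) as follows.
Call $C$ a \emph{$\chi$-factor} for $M$ if $\chi^{-1}I\preceq C^TMC\preceq I$.
In each round $t=0,1,\dots$ we construct an $\tO(1)$-factor $C_t$ for $M_t$.

\emph{Step 1: few eigenvalues move.}
The matrix $U=W_t^{1/2}AM_t^{-1/2}$ has orthonormal columns, and its squared row norms are the leverage scores.
With $\Theta=W_{t-1}W_t^{-1}-I$, condition \eqref{eq:stable} gives
\[
\|M_t^{-1/2}M_{t-1}M_t^{-1/2}-I\|_F=\|U^T\Theta U\|_F\le\|\Theta U\|_F\le0.12.
\]
The function $\dist(M,M')=(\sum_j\log^2\lambda_j(M^{-1}M'))^{1/2}$ is a metric on positive definite matrices \cite[Chapter 6]{Bh}.
The display implies $\dist(M_{t-1},M_t)\le1/2$.
So if $0\le t-t'\le\tau$, then $\dist(M_{t'},M_t)\le\tau/2$, and at most $\tau^2$ eigenvalues of $M_{t'}^{-1}M_t$ lie outside $[1/2,2]$.

\emph{Step 2: correcting a factor.}
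Let $C$ be a $\chi$-factor for $M_{t'}$, where $0\le t-t'\le\tau$. Put $q=\tau^2$ and $S=C^TM_tC$.
Step 1 and the Courant--Fischer theorem give $\lambda_{q+1}(S)\le2$ and $\lambda_{q+1}(S^{-1})\le2\chi$.
Suppose we can apply a symmetric matrix $Z$ with $\frac12S^{-1}\preceq Z\preceq S^{-1}$. Step 5 provides one.

Apply Lemma~\ref{lem:range} to $S$ and to $Z$, and let $V$ be an orthonormal basis for the sum of the two subspaces. It has at most $8q$ columns.
With $\Pi=VV^T$ and $Q=I-\Pi$, we have $\|SQ\|\le4$ and $\|ZQ\|\le4\chi$.
The first bound gives $QSQ\preceq4Q$.
The second gives $\|S^{-1/2}Q\|^2=\|QS^{-1}Q\|\le8\chi$, that is, $Q\preceq8\chi S$.
Let $\hat S=2\Pi S\Pi+8Q$.
From $S\preceq2\Pi S\Pi+2QSQ$ and $\Pi S\Pi\preceq2S+2QSQ$, we get
\[
S\preceq\hat S\preceq4S+24Q\preceq196\chi S.
\]
Use a Cholesky factorization to find $\Xi$ with $\Xi^T(2V^TSV)\Xi=I$.
The matrix $\Upsilon=V\Xi V^T+Q/\sqrt8$ satisfies $\Upsilon^T\hat S\Upsilon=I$.
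Hence $C\Upsilon$ is a $196\chi$-factor for $M_t$.
We store the new term $\Upsilon$ through $V$, $\Xi$ and $\Xi^{-1}$.

\emph{Step 3: rebuilding a factor.}
The local rows contribute a positive definite block diagonal matrix to $M_t$. Let $C$ be a block diagonal $1$-factor for that matrix.
Then $S=C^TM_tC$ is the identity plus a positive semidefinite matrix whose range is spanned by the vectors $C^Ta$, for the linking rows $a^T$.
Let $V$ be an orthonormal basis for this range, with at most $n$ columns, and define $\Pi,Q$ as before.
Then $S=\Pi S\Pi+Q$.
If $\Xi^T(V^TSV)\Xi=I$, then $C(V\Xi V^T+Q)$ is a $1$-factor for $M_t$.

\emph{Step 4: the schedule.}
Let $e_0=0$, $e_{j+1}=\lfloor5e_j/4\rfloor+1$ and $\tau_j=2^{e_j}$.
Let $J$ be the first index with $\tau_J\ge n^{2/5}$. Then $J=\bigO(\log\log(4n))$, so $\bar\chi=196^J$ is polylogarithmic.
The \emph{level} of round $t$ is the largest $j\le J$ such that $\tau_j$ divides $t$.
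At level $J$ we rebuild by Step 3.
At level $j<J$ we correct $C_{t'}$ by Step 2, where $t'$ is the last multiple of $\tau_{j+1}$ before $t$. Here
\begin{equation}\label{eq:q}
q=\tau_{j+1}^2\le4\tau_j^{5/2}<4n.
\end{equation}
Round $t'$ has level at least $j+1$.
By induction, a round of level $j$ produces a $196^{J-j}$-factor.
Each $C_t$ is thus a $\bar\chi$-factor, stored as a product of at most $J+2$ terms.

\emph{Step 5: solving systems.}
Let $C$ be $C_{t-1}$ or $C_t$.
By the first part of \eqref{eq:stable}, the spectrum of $S'=\frac12C^TM_tC$ lies in $[1/(4\bar\chi),1]$. Therefore
\[
\big(1-e^{-s/(4\bar\chi)}\big)M_t^{-1}\preceq\mathcal R_s:=\tfrac12C\sum_{i=0}^{s-1}(I-S')^iC^T\preceq M_t^{-1}.
\]
With $C=C_{t-1}$ and $s=4\bar\chi$, the matrix $Z=C_{t'}^{-1}\mathcal R_sC_{t'}^{-T}$ meets the requirement of Step 2.
With $C=C_t$ and $s=\tO(1)$, the operator $\mathcal R_s$ performs the solves of round $t$.

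\emph{Step 6: cost.}
We claim that for $q=\bigO(n)$, multiplying $\bigO(q)$ vectors by $M_t$, or by a stored factor, its transpose or their inverses, costs $\tO(nkq^{2/5})$.
The linking rows and each $V^T$ and $\Xi$ have size at most $\bigO(n)\times k$, so for them the claim follows from $\omega\le12/5$.
If $q\le r$, each of the $N$ local blocks costs $\bigO(nrq^{2/5})$.
If $q>r$, we form the $r\times r$ Gram matrix of each block and then multiply. This costs $\bigO((n+q)r^{7/5})=\bigO(nrq^{2/5})$ per block.
The block diagonal factor obeys the same bounds, which proves the claim.
Orthonormalization and the computation of $\Xi^{\pm1}$ cost $\bigO(kq^{7/5})=\bigO(nkq^{2/5})$.

Let $T=\tO(\sqrt k)$ be the number of rounds.
By \eqref{eq:q}, a round of level $j<J$ costs $\tO(nk\tau_j)$, and there are at most $T/\tau_j$ such rounds.
A rebuild costs $\tO(nk\,n^{2/5})$, and there are at most $1+T/n^{2/5}$ rebuilds.
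Each solve costs $\tO(nk)$.
The total is $\tO(nk(T+n^{2/5}))=\tO(nk^{3/2})$, since $n<k$.
\end{proof}

Using Theorem~\ref{thm:LS}(b) alone in place of this lemma would lose at most a factor of $N$.
Part 1 of Theorem~\ref{thm:main} would then hold with the same $\gamma$ and with $P^2$ in place of $P$.

\subsection{Proof of Proposition~\ref{prop:ipm}}
\begin{proof}
\emph{Step 1: restriction to a subspace.}
Lemma~\ref{lem:range} gives $V$ with $r\le\min\{4q,n,d\}$ columns such that $E=X(I-VV^T)$ has norm at most $2\delta$.
For $c\in(\R^r)^N$ let $u(c)=(Vc_i)_i$.
Put $c_i^\circ=V^Tu_i^\star$ and $u^\circ=u(c^\circ)$, so that $\|u^\circ\|_{2,1}\le\|u^\star\|_{2,1}\le1$.
The vectors $F(u^\star-u^\circ)=F[E]u^\star$ and $G(u^\star-u^\circ)=G[E]u^\star$ have norm at most $2\delta$.
Since $\|Fu^\star-y\|\le\|y\|$ and $Gu^\star\ge0$,
\begin{equation}\label{eq:trunc}
f(u^\circ)\le p^\star+2\delta\|y\|+2\delta^2\le p^\star+2\theta,\qquad\phi(u^\circ)\le2.
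\end{equation}
We also construct an affine map $e(c)$, with at most $\min\{n,Nr+1\}$ coordinates, such that $\|e(c)\|=\|Fu(c)-y\|$.
If $n\le Nr+1$, take the residual itself.
Otherwise express it in an orthonormal basis for the span of all residuals, at cost $\bigO(n(Nr)^{7/5})$.

\emph{Step 2: a piecewise linear penalty.}
Let $a_i=2^i/\sqrt{2nN}$ for $0\le i\le I$, where $I$ is the first index with $a_I\ge\kappa$. Define
\[
\sq(z)=4\sum_{i=0}^Ia_i(z-a_i)_+,\qquad
\tilde\phi(c)=\sum_{j=1}^{nN}\sq\big(-\kappa(Gu(c))_j\big).
\]
Summing a geometric series gives $\sq(z)\le8z_+^2$.
If $2a_0\le z\le4\kappa$, some $a_i$ lies in $[z/4,z/2]$, so $\sq(z)\ge z^2/2$.
If $z<2a_0$, then $z_+^2/2\le1/(nN)$. Since $\|G\|\le1$, we conclude that
\begin{equation}\label{eq:pl}
\tilde\phi(c)\le16\phi(u(c))\ \text{ for all }c,\qquad
\phi(u(c))\le\tilde\phi(c)+1\ \text{ if }\|u(c)\|\le4.
\end{equation}

\emph{Step 3: a piecewise linear objective.}
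Take the functions $\psi$ of Lemma~\ref{lem:fold}, in the appropriate dimensions, with $\eta=\theta/(4Y^4)$.
Let $x=(c,t_1,\dots,t_N,s,w_0,\dots,w_N)\in\R^k$, where $t_i$ and $s$ are scalars, and define
\begin{align*}
\Delta(x)&=\Big(\sum_{i=1}^Nt_i-2\Big)_++\sum_{i=1}^N\psi(c_i,t_i,w_i)+\psi\big((e(c),s-\tfrac12),\,s+\tfrac12,\,w_0\big),\\
\Psi(x)&=s_++\alpha\sum_{i=1}^N(t_i)_++\theta\tilde\phi(c)+\frac{\theta}{2kY^2}\|x\|_1+\frac{1600Y^4}{\theta}\Delta(x).
\end{align*}

We first exhibit a point $x^\circ$ where $\Psi$ is small.
Take $c=c^\circ$, $t_i=(1+\eta)\|c_i^\circ\|$ and $s=\frac12\|e(c^\circ)\|^2+\theta$.
Since $\|e(c^\circ)\|\le Y$, we have $s+\frac12\le2Y^2$, and so
\[
\|(e(c^\circ),s-\tfrac12)\|^2=(s+\tfrac12)^2-2\theta\le(1-2\eta)(s+\tfrac12)^2\le\frac{(s+\frac12)^2}{(1+\eta)^2}.
\]
By Lemma~\ref{lem:fold}(b), we can choose the $w_i$ so that $\Delta(x^\circ)=0$ and $\|x^\circ\|_\infty\le2Y^2$.
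Then \eqref{eq:trunc}, \eqref{eq:pl} and $\alpha\eta\le\theta$ give
\[
\Psi(x^\circ)\le f(u^\circ)+\theta+\alpha\eta+32\theta+\theta\le p^\star+37\theta.
\]

Conversely, suppose that $\Psi(x)\le p^\star+38\theta$. We show that $u=u(c)$ is $\theta$-good.
We have $\Psi(x)\le39Y^2$, and all terms of $\Psi$ are nonnegative.
Thus $s_+\le39Y^2$ and $\Delta=\Delta(x)\le\theta/(41Y^2)\le1$.
Lemma~\ref{lem:fold}(a) gives
\[
\|u\|_{2,1}\le2+\Delta\le3,\qquad
\alpha\|u\|_{2,1}\le\alpha\sum_i(t_i)_++Y\Delta,\qquad
\|(e(c),s-\tfrac12)\|\le s+\tfrac12+\Delta.
\]
Squaring the last inequality yields $\frac12\|e(c)\|^2\le(1+\Delta)(s+\Delta/2)\le s_++40Y^2\Delta$.
Together with \eqref{eq:pl}, these bounds give
\[
f(u)+\theta\phi(u)\le\Psi(x)+41Y^2\Delta+\theta\le p^\star+40\theta.
\]

\emph{Step 4: solving the regression.}
Using $a_+=(|a|+a)/2$, write $\Psi(x)=\|A_0x-b_0\|_1+l(x)$ with $l$ affine.
From the coefficients of $l$, compute a bound $\mu$ for $|l|$ on the cube $\|x\|_\infty\le2Y^2$.
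Append one row to obtain
\[
\|Ax-b\|_1=\|A_0x-b_0\|_1+|l(x)+\mu|\ge\Psi(x)+\mu,
\]
with equality at $x^\circ$.
Any $x$ that minimizes the left side to within $\theta$ therefore has $\Psi(x)\le p^\star+38\theta$.
The entries of $A$ and $b$ are polynomially bounded in $n,N,\kappa,Y$, so an inverse polynomial relative accuracy $\xi$ suffices.

Let group $i$ consist of $c_i,t_i,w_i$ and an even share of the $\tO(Nr)$ variables $(s,w_0)$.
Each group has $\tO(r)$ variables.
The rows coming from $\tilde\phi$, $\psi(c_i,t_i,w_i)$, $(t_i)_+$, $s_+$ and $\|x\|_1$ are local, and each group has $\tO(n)$ of them.
The term $\|x\|_1$ gives them full column rank.
The remaining $\tO(n)$ rows are linking rows.
So $A$ can be written down in $\tO(nNr)$ operations, and after we discard zero rows, Lemma~\ref{lem:block} solves the regression in $\tO(n(Nr)^{3/2})$ operations.
Computing $V$ and $XV$ costs $\tO(nd\,q^{\omega-2})$, and forming $u(c)$ costs $\bigO(drN)$.
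This proves the first bound. The second follows from $q\le\min\{n,d\}$ and $\omega-2\le1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We work with the rescaled problem.
By Lemma~\ref{lem:cont}, it suffices to compute $\bigO(\log\kappa)$ good points and evaluate $\phi$ at each.
An evaluation costs $\bigO(ndN)$ in general, and $\bigO(nqN)$ for the points of Proposition~\ref{prop:ipm}, using $XV$.
Part 2 thus follows from Proposition~\ref{prop:ipm}. The choice $q=\min\{n,d\}$ is always allowed, since then $\sigma_{q+1}(X)=0$.

For part 1, put $h=\kappa^{2\gamma}$. We show that the cost is $\tO(ndN\sqrt h)$.

\emph{Case $\beta\ge3/2$.}
Here $h^{-\beta}=\delta$.
If $h<N$, then $\|X\|\le N^{-\beta}\le\delta$, and \eqref{eq:zero} shows that $u=0$ is $\theta$-good for every $\theta\ge\delta Y$.
Otherwise let $q=\min\{n,d,\lfloor h/N\rfloor\}$.
Either $\sigma_{q+1}(X)=0$ or $N(q+1)>h$, so $\sigma_{q+1}(X)\le\delta$.
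Proposition~\ref{prop:ipm} applies, and $Nq\le h$ gives the bound.

\emph{Case $1/2\le\beta\le1$.}
Here $\kappa=h^{\beta+1/2}\ge h$.
If $N\min\{n,d\}\le h$, apply Proposition~\ref{prop:ipm} with $q=\min\{n,d\}$.
Otherwise let $r$ be the largest power of two not exceeding $\max\{1,h/N\}$.
Then $r\le\min\{n,d\}$, $r^{\omega-2}\le\sqrt h$ and $Nr\ge h/2$. Consequently
\[
\kappa(Nr)^{-\beta}\le2\kappa h^{-\beta}=2\sqrt h,\qquad
\sqrt{N\kappa}\,(Nr)^{-\beta}\le\sqrt\kappa\,(Nr)^{1/2-\beta}\le2\sqrt{\kappa h}\,h^{-\beta}\le2\sqrt h.
\]
Proposition~\ref{prop:first} now gives the bound.

\emph{Case $1<\beta<3/2$.}
Assumption~\ref{ass} also holds with exponent $1$, so the previous case applies with $\gamma=1/3$.
\end{proof}

\end{document}
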